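# Hinge Finding for Symmetric Log-Concave Designs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Breiman proved that his hinge finding algorithm recovers a hinge through the origin from almost any start when the predictors are jointly normal. We ask how much of this is due to normality. For every symmetric log-concave distribution of the predictors, in every dimension, the population residual sum-of-squares has no local minimum other than the true hinge. The reason is a hidden convexity: along any great circle through the true hinge, the quantity that the algorithm increases is a convex function of the correlation with that hinge. The algorithm therefore almost never converges to a false hinge, and under a mild regularity condition it converges to the true one from almost every start. The uniform distribution on a cube is exactly on the borderline, and arbitrarily small changes in its density create attracting false hinges.**

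***Index Terms*—Hinge functions, alternating least squares, phase retrieval, log-concave distributions, global convergence.**

## I. Introduction

A *hinge function* $y=h(x)$ is the maximum or the minimum of two linear functions $\beta^+\cdot x$ and $\beta^-\cdot x$. Its *hinge* is $\Delta^*=\beta^+-\beta^-$. For a candidate hinge $\Delta$, let $\mathrm{RSS}(\Delta)$ be the mean squared error of the best fit to $y$ by a hinge function with that hinge.

Breiman [4] proposed a fast substitute for searching the RSS surface. Split the data by the sign of $\Delta^{(k)}\cdot x$, fit a hyperplane to each part, and let $\Delta^{(k+1)}$ be the difference of the two coefficient vectors. His Theorem 1 gives local convergence for a wide class of distributions $P$ of $x$. His Theorem 2 gives global convergence when there is no intercept and $P$ is normal, by an explicit one-dimensional recursion. Yet his noiseless simulations used differences of uniform and of exponential variables, and 400 random starts produced no miss.

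This suggests a question. For which designs can the algorithm be trapped by a false hinge? Without rotational symmetry there is no scalar recursion, and the corners and facets of a polytope look like natural places for traps.

We keep the setting of Breiman's Theorem 2, with no intercept, and replace the normal density by any even log-concave density. Section II shows that the RSS surface then has no false local minimum. It also shows that this fails for densities arbitrarily close to the uniform density on a cube. Section III treats convergence of the algorithm, and Section IV finite samples. Section V lists what remains open. The proofs are in Appendix A. They rest on a sharp inequality for planar convex bodies, proved in Appendix B.

Among earlier results, Pucar and Sjöberg [13] identified the algorithm as a Newton method and showed that it can cycle. In our setting its population version is the alternating projection method for real phase retrieval. Convergence from random starts has been studied there for normal designs; see Waldspurger [15] and Chandrasekher *et al.* [5]. Ghosh *et al.* [8] allow sub-Gaussian designs with a small-ball condition, but require a start near the truth. Qian *et al.* [14] prove global convergence of a related iteration for mixtures of rotation-invariant log-concave densities. Yehudai and Shamir [17] treat a single neuron under general designs using monotonicity of the activation, which the absolute value lacks. We know of no earlier global result for the present problem that covers all symmetric log-concave designs.

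## II. The RSS Surface

### A. Reduction to One Function

Throughout, $x\in\mathbb R^M$ with $M\ge2$, and $P$ has an even log-concave density $p$. A linear change of variables and a rescaling of $y$ give $E\,xx^t=I$ and $\|\Delta^*\|=1$. Replacing $y$ by $-y$ changes only the signs of the iterates, so we may take

$$h(x)=\gamma\cdot x+\tfrac12|\Delta^*\cdot x|.$$

Define

$$F(\Delta)=E\,|\Delta\cdot x|\,|\Delta^*\cdot x|,\qquad G(\Delta)=\nabla F(\Delta)=E\big[x\,\mathrm{sgn}(\Delta\cdot x)\,|\Delta^*\cdot x|\big].$$

Even and odd functions are orthogonal, and each half-space through the origin has second moment matrix $I/2$. It follows that

$$\mathrm{RSS}(\Delta)=\tfrac14\big(1-F(\Delta)^2\big)\quad(\|\Delta\|=1),\qquad \Delta^{(k+1)}=G(\Delta^{(k)}).\tag{2.1}$$

Only functions that are homogeneous of degree two enter here. Ball [3] proved that for an even log-concave density $p$ on $\mathbb R^j$,

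$$N_p(x)=\Big((j+2)\int_0^\infty r^{j+1}p(rx)\,dr\Big)^{-1/(j+2)}\tag{2.2}$$

is a norm. Call its unit ball $K$ the *body* of the distribution. By polar coordinates,

$$E\,g(x)=\int_K g(x)\,dx\quad\text{whenever } g(rx)=r^2g(x)\text{ for } r>0.\tag{2.3}$$

Marginals of $P$ are even and log-concave, so each has a body. Call a pair of variables *square* if its body is a square with sides parallel to the axes. Two independent standardized uniform variables are an example.

### B. Convexity in the Correlation

Fix a unit vector $e\perp\Delta^*$. Parametrize the half circle from $-\Delta^*$ through $e$ to $\Delta^*$ by the correlation $\rho$ with the true hinge, and put

$$\phi(\rho)=F\big(\rho\Delta^*+\sqrt{1-\rho^2}\,e\big),\qquad -1\le\rho\le1.$$

*Theorem 1:* For every $M$, $P$, $\Delta^*$ and $e$,

$$\phi''(\rho)\ge\frac{\rho^2}{18},\qquad -1<\rho<1.$$

Moreover, $\phi''(0)>0$ unless the pair $(e\cdot x,\Delta^*\cdot x)$ is square.

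Thus $\phi$ is strictly convex, with $\phi(\pm1)=1$. Every unit vector lies on such a half circle, so (2.1) gives the following.

*Corollary:* Along every half great circle from $\Delta^*$ to $-\Delta^*$, the RSS rises strictly to a single maximum and then falls strictly. Its only local minima are $\pm\Delta^*$.

### C. Three Examples

For the normal distribution, the classical formula

$$\phi(\rho)=\frac2\pi\Big(\sqrt{1-\rho^2}+\rho\arcsin\rho\Big)$$

gives $\phi''\ge2/\pi$.

For the uniform distribution on a cube, with $\Delta^*$ and $e$ along two coordinate axes, direct integration gives, for $\rho^2\le1/2$,

$$\phi(\rho)=\frac38\Big(\sqrt{1-\rho^2}+\frac1{\sqrt{1-\rho^2}}\Big)=\frac34+\frac{3}{32}\rho^4+O(\rho^6).$$

So the order $\rho^2$ in Theorem 1 cannot be improved. The false hinge $e$ is a fixed point, and it fails to be a local minimum of RSS only at fourth order.

Now give $[-1,1]^M$ the density proportional to $1+\eta|x_2|$, with $\eta>0$. This is not log-concave. Let the true hinge be $x_1=0$. By symmetry, the split $x_2=0$ is fixed. Formula (A.1) below still applies, and the derivative of the iteration on directions is diagonal there. Its entry in the $x_1$ direction is

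$$2p_{x_2}(0)\,\frac{Ex_2^2}{E|x_2|}\cdot\frac{E|x_1|^3}{E|x_1|\,Ex_1^2}=\frac{12+9\eta}{12+14\eta+4\eta^2}<1,$$

and the other entries are two thirds of this. For every $\eta>0$, an open set of starts therefore converges to a hinge perpendicular to the true one.

## III. Finding the Hinge

The absence of false minima does not by itself settle the behavior of the algorithm, because a degenerate saddle can attract a set of positive measure. The equality case of Theorem 1 lets us rule this out.

*Theorem 2:*

a) The starts $\Delta^{(0)}$ from which $\Delta^{(k)}$ converges to a limit other than $\pm\Delta^*$ form a Lebesgue null set.

b) If the body of $P$ is subanalytic, then $\Delta^{(k)}$ converges to $\Delta^*$ or $-\Delta^*$ from almost every start. The convergence is ultimately quadratic.

c) If $M=2$, then with no condition on the body, $\Delta^{(k)}$ converges to $\Delta^*$ or $-\Delta^*$ from every start off one line.

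Polytopes, $\ell_r$ balls with $r$ rational, and bodies with real-analytic boundary are subanalytic. The condition is used only to ensure that the iterates have a limit.

For instance, the design $X_m=Z_m-Z_{m-1}$ of [4], with independent uniform $Z_m$, has density $(1-R(x))^+$. Here $R(x)$ is the range of the partial sums $0,x_1,x_1+x_2,\dots$. Since $R$ is a polyhedral norm, the body is a polytope.

By (2.3), the theorems also cover every density with finite second moments that is a function of a norm, whether or not it is log-concave. Its body is a multiple of the unit ball of that norm.

## IV. Finite Samples

Let $x_1,\dots,x_N$ be independent draws from $P$, with $y_n=h(x_n)$. The sample algorithm uses the same data at every step. Write $\mathrm{RSS}_N$ for the sample version of RSS.

*Theorem 3:*

a) Fix $P$ and a start from which the population algorithm converges to $\pm\Delta^*$. Almost surely, for all large $N$, the sample algorithm from that start reaches $\pm\Delta^*$ exactly, in finitely many steps.

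b) For $r,\eta\in(0,1)$ there is a constant $C(r,\eta)$, independent of $M$, $P$ and $\Delta^*$, with the following property. If $N\ge C(r,\eta)M$, then with probability at least $1-\eta$, every hinge at an angle greater than $r$ from both $\pm\Delta^*$ is within angle $r$ of a hinge with smaller $\mathrm{RSS}_N$.

Part b) says that a fixed number of cases per variable removes all false basins of a given width. It does not exclude very narrow ones. For the difficulty of transferring nonsmooth population landscapes to samples, see Wang *et al.* [16].

## V. Conclusion

For hinges through the origin, symmetry and log-concavity are enough to make the RSS surface free of false minima, and the cube is the extreme case. Three questions remain.

1) The simulations in [4] include an intercept, and one of their designs is not symmetric. Our theorems cover neither feature. Can a false hinge attract the full algorithm under some log-concave design?
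2) Can subanalyticity be dropped from Theorem 2b) when $M\ge3$? We have not excluded a positive-measure set of starts that drift forever along a continuum of unstable fixed points.
3) How many iterations are needed from a random start, as a function of $M$?

## Appendix A
## Proofs

In polar coordinates, $F(\Delta)$ is the integral of $|\Delta\cdot\xi|$ against a continuous weight on the unit sphere, and $G(\Delta)$ is an integral over a hemisphere. Differentiating the moving boundary shows that $F$ is $C^2$ away from the origin. Its Hessian at a unit vector is

$$H(\Delta)=2\int_{\Delta\cdot x=0}xx^t\,|\Delta^*\cdot x|\,p(x)\,dx.\tag{A.1}$$

This is positive definite on $\Delta^\perp$ when $\Delta\ne\pm\Delta^*$.

*Proof of Theorem 1:* For $0<\theta<\pi$, put

$$\Delta=\Delta^*\cos\theta+e\sin\theta,\qquad u=d\Delta/d\theta,\qquad\rho=\cos\theta,\qquad f(\theta)=F(\Delta).$$

Then $f=\Delta\cdot G$, $f'=u\cdot G$ and $f+f''=u^tHu$.

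Let $s=\Delta\cdot x$ and $t=\Delta^*\cdot x$. Let $K$ be the body of $(s,t)$, and let it meet the $t$-axis in $[-q,q]$. On $s=0$ we have $t=-(u\cdot x)\sin\theta$. Hence (A.1) and (2.2) give

$$(f+f'')\sin^2\theta=2\int|t|^3p_{s,t}(0,t)\,dt=q^4.$$

Since $\Delta-\rho\Delta^*=\Delta\sin^2\theta+u\sin\theta\cos\theta$,

$$f\sin^2\theta+f'\sin\theta\cos\theta=E\big[(s-\rho t)\,\mathrm{sgn}(s)\,|t|\big].$$

The chain rule gives $\phi''\sin^2\theta=f''-f'\cot\theta$. Subtracting the last two displays and using (2.3),

$$(1-\rho^2)^2\phi''(\rho)=q^4-2\int_{K\cap\{s\ge0\}}(s-\rho t)|t|\,ds\,dt.$$

In the notation of Appendix B we have $a=c=1/2$ and $b=\rho/2$, and the right side is $q^4(1-J)$. Both assertions follow from Lemma 2. □

The next lemma describes the degenerate case. Its proof uses the one-dimensional equality argument for the Borell–Brascamp–Lieb inequality; compare Dubuc [7].

*Lemma 1:* Let $\Delta\perp\Delta^*$ be a unit vector such that $(s,t)=(\Delta\cdot x,\Delta^*\cdot x)$ is square. Then $F(\Delta)=3/4$, $H\Delta^*=\frac34\Delta^*$, and $Hv=\frac12v$ for all $v\perp\Delta,\Delta^*$.

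*Proof:* The body of $(s,t)$ is $K=[-q,q]^2$, and $Et^2=1$ gives $q^4=3/4$. Both $F(\Delta)$ and $\Delta^{*t}H\Delta^*$ equal $q^4$.

Take a unit $v\perp\Delta,\Delta^*$ and put $\xi=v\cdot x$. Let $N_3$ be the norm (2.2) of $(s,t,\xi)$. For $z\in\partial K$, set $g_z(\xi)=N_3(z,\xi)^{-5}$. By (2.2) and Fubini's theorem, $\int g_z=5/4$ for every such $z$. For $\psi$ homogeneous of degree two,

$$E\psi(s,t,\xi)=\frac q5\int_{\partial K}\int\psi(z,\xi)\,g_z(\xi)\,d\xi\,dz,\tag{A.2}$$

where $dz$ is arc length.

Let $z_0,z_1$ be adjacent vertices of $K$. Define $\xi_i(\tau)$ by $\int_{-\infty}^{\xi_i(\tau)}g_{z_i}=\tau$, so that $\xi_i'=1/g_{z_i}(\xi_i)$. For $0<\alpha<1$, let $z_\alpha$ and $\xi_\alpha$ be the convex combinations with weights $1-\alpha,\alpha$. By convexity of $N_3$ and strict convexity of the fifth power,

$$\frac1{g_{z_\alpha}(\xi_\alpha)}\le\frac{1-\alpha}{g_{z_0}(\xi_0)}+\frac{\alpha}{g_{z_1}(\xi_1)}=\xi_\alpha',$$

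with strict inequality unless $\xi_0'=\xi_1'$. But $\int_0^{5/4}g_{z_\alpha}(\xi_\alpha)\xi_\alpha'\,d\tau=5/4$, so equality holds throughout.

It follows that the $g_z$ are translates of one another, with means that are affine along each side of $K$. The mean is odd in $z$, so it is the restriction of a linear function. By (A.2) and $E\xi s=E\xi t=0$, this function vanishes. Thus every $g_z$ is the same function $g$, of mean zero.

Now (A.2) gives $1=E\xi^2=(8q^2/5)\int\xi^2g$. The same change of variables in (A.1) gives

$$v^tHv=\frac{4q^2}5\int\xi^2g=\frac12,\qquad v^tH\Delta^*=\frac{4q^3}5\int\xi g=0.$$

Since $v$ was arbitrary and $H\Delta=0$, the lemma follows. □

*Proof of Theorem 2:* Work on the unit sphere with the map $\Psi=G/\|G\|$ and its iterates $\Delta_k$. We have $0<\min F\le\|G\|\le1$, and $F(\Delta')\ge\Delta'\cdot G(\Delta)$ for all $\Delta'$. Therefore, for some $c_0>0$,

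$$F(\Delta_{k+1})-F(\Delta_k)\ge c_0\|\Delta_{k+1}-\Delta_k\|^2,\qquad \|\mathrm{grad}\,F(\Delta_k)\|\le\|\Delta_{k+1}-\Delta_k\|,\tag{A.3}$$

where grad is the gradient on the sphere. So the limit points of an orbit form a connected set of fixed points, and the fixed points are the critical points of $F$.

By (A.1) and $\Psi(\Delta)\cdot\Delta>0$, the map $\Psi$ is a local $C^1$ diffeomorphism away from $\pm\Delta^*$. Preimages of null sets are therefore null.

a) Let $\Delta^\circ\ne\pm\Delta^*$ be fixed. Use the chart $\zeta\mapsto(\Delta^\circ+\zeta)/\|\Delta^\circ+\zeta\|$, $\zeta\perp\Delta^\circ$. The derivative of $\Psi$ at $\Delta^\circ$ is the positive definite matrix $H/F$. Let $\Lambda$ be its largest eigenvalue and $V$ the corresponding eigenspace.

For each small $\eta>0$ there is a ball $U$ about $\Delta^\circ$ with the following property.

(∗) If two orbits stay in $U$ and initially differ by $v\in V$, then after $k$ steps they are at least $(\Lambda-\eta)^k\|v\|$ apart.

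Indeed, on a small ball the derivative is uniformly close to $H/F$. The cone of differences whose $V$-component is at least as long as their $V^\perp$-component is then preserved. Within it, the length of the $V$-component is multiplied by at least $\Lambda-\eta$ at each step.

On the half circle through $\Delta^\circ$ we have $\phi'(\rho)=0$, and so

$$u^tHu=F+(1-\rho^2)\phi''(\rho).$$

Suppose first that $\phi''(\rho)>0$. Then $\Lambda>1$, and we follow the usual saddle avoidance argument [11]. Take $\eta<\Lambda-1$. By (∗), the set of points whose orbits stay in $U$ meets each translate of $V$ at most once, so it is null. Countably many such balls cover all fixed points of this kind. An orbit converging to one of these points eventually stays in one of the balls. The corresponding starts form a null set.

Suppose next that $\phi''(\rho)=0$. By Theorem 1, Lemma 1 applies at $\Delta^\circ$. Hence $\Lambda=1$, and $V$ is spanned by $\Delta^*$. Write $\zeta=\tau\Delta^*+w$ with $w\perp\Delta^*$, and let $\tilde F(\tau,w)$ be $F$ in this chart. Its Hessian in $w$ at the origin is $-I/4$, so it is uniformly strongly concave in $w$ nearby. Convexity of $\phi$ gives $\tilde F(\tau,0)\ge F(\Delta^\circ)$. Thus, near the origin,

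$$F(\Delta^\circ)-\tilde F(\tau,w)\le\tilde F(\tau,0)-\tilde F(\tau,w)\le C\|\nabla_w\tilde F(\tau,w)\|^2.$$

For an orbit converging to $\Delta^\circ$, put $d_k=F(\Delta^\circ)-F(\Delta_k)\ge0$. The last display and (A.3) give $d_k\le C'(d_k-d_{k+1})$ for large $k$. So $d_k$ decays geometrically. By (A.3) again, $\|\Delta_k-\Delta^\circ\|=O(\vartheta^k)$, where $\vartheta<1$ depends only on $\Delta^\circ$.

Apply (∗) with $\eta<1-\vartheta$. Each translate of $V$ contains at most one point whose orbit stays in $U$ and converges to $\Delta^\circ$. Hence the starts converging to $\Delta^\circ$ form a null set. Finally, each such $\Delta^\circ$ is a nondegenerate critical point of $F$ restricted to the equator $\Delta\cdot\Delta^*=0$. There are therefore only countably many of them. This proves a).

b) If the body $K$ of $P$ is subanalytic, then $F(\Delta)$ is the volume of the subanalytic set

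$$\{(x,y):x\in K,\ 0\le y\le|\Delta\cdot x||\Delta^*\cdot x|\}.$$

By [6], volumes in a bounded subanalytic family are definable in the o-minimal structure $\mathbb R_{\mathrm{an,exp}}$.

Let $F_\infty=\lim F(\Delta_k)$. Kurdyka's inequality for definable functions [10] provides a concave increasing $\chi$, with $\chi(0)=0$, such that $\chi'(F_\infty-F)\|\mathrm{grad}\,F\|\ge1$ wherever $F_\infty-F$ is positive and small. Put $d_k=F_\infty-F(\Delta_k)$. If some $d_k=0$, the orbit is constant from then on. Otherwise, as in [1], (A.3) gives for large $k$

$$\chi(d_k)-\chi(d_{k+1})\ge\chi'(d_k)(d_k-d_{k+1})\ge c_0\|\Delta_{k+1}-\Delta_k\|.$$

Every orbit thus has finite length and converges, and a) identifies the limit.

For the rate, $G(\Delta)-\Delta^*=-2E[x(\Delta^*\cdot x);W]$, where $W$ is the wedge on which $\Delta\cdot x$ and $\Delta^*\cdot x$ differ in sign. If the angle between the hinges is $\theta$, then $W$ has spherical measure $O(\theta)$, and $|\Delta^*\cdot x|\le\theta\|x\|$ on it. By (2.3), the error is $O(\theta^2)$.

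c) By Theorem 1, the only critical points on the circle are $\pm\Delta^*$ and the two antipodal minimizers of $F$. Every orbit converges to one of these four points. Since $F$ does not decrease, an orbit can converge to a minimizer only by starting there. □

*Proof of Theorem 3:* Write $P_N$ for the sample average.

a) By the uniform law of large numbers over half-spaces, almost surely the sample iteration converges to $G$ uniformly on the sphere, and the two half-space moment matrices converge uniformly to $I/2$. So for any $\delta>0$ and all large $N$, the sample orbit comes within $\delta$ of $\pm\Delta^*$, say of $\Delta^*$.

Let $\|\Delta-\Delta^*\|\le\delta$, and let $\Delta'$ be the next sample iterate. On the wedge $W$ we have $|\Delta^*\cdot x|\le\|\Delta-\Delta^*\|\|x\|$. Equation (2.1) of [4] gives

$$\|\Delta'-\Delta^*\|\le3P_N\big[\|x\||\Delta^*\cdot x|;W\big]\le3\|\Delta-\Delta^*\|\,P_N\big[\|x\|^2;\ |\Delta^*\cdot x|\le\delta\|x\|\big].$$

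For small $\delta$ and large $N$, the last average is below $1/6$, so the error is halved at each step. Eventually $W$ contains no sample point, and the next iterate is $\Delta^*$.

b) Put $d=1-\cos r$. From a hinge as in the statement, changing $\rho$ by $d$ in either direction moves through an angle at most $r$. Choose the direction in which the derivative of $\phi$ is nonnegative. By Theorem 1, $F$ increases by at least

$$\frac1{18}\min_\rho\int_0^d(d-z)(\rho+z)^2\,dz=\frac{d^4}{648}.$$

So RSS falls by an amount bounded below in terms of $r$ alone. It remains to show that $\sup|\mathrm{RSS}_N-\mathrm{RSS}|\to0$ in probability as $N/M\to\infty$, uniformly in $M$ and $P$.

Now $4\,\mathrm{RSS}$ is a Schur complement in the Gram matrix of $(x,|\Delta\cdot x|,|\Delta^*\cdot x|)$, whose leading population block is the identity. It therefore suffices to prove the same convergence for

$$\sup_{\|u\|=\|v\|=1}\big|(P_N-P)\,g_1(u\cdot x)g_2(v\cdot x)\big|,$$

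where each $g_i$ is the identity or the absolute value.

Let $[z]$ denote $z$ clipped to $[-L,L]$. If both arguments are clipped, symmetrization and the vector contraction inequality [12] bound the expected supremum by $CL\sqrt{M/N}$. Since $(z-[z])^2\le z^2-[z]^2\le z^4/L^2$, the clipping error satisfies

$$P_N(u\cdot x-[u\cdot x])^2\le\|P_Nxx^t-I\|+\big|(P_N-P)[u\cdot x]^2\big|+\frac{E(u\cdot x)^4}{L^2}.$$

By [2], the first term tends to zero in probability as $N/M\to\infty$, uniformly over isotropic log-concave laws. The second was just bounded. The fourth moment is at most an absolute constant. Apply the Cauchy–Schwarz inequality, and take first $L$ and then $N/M$ large. □

## Appendix B
## An Inequality for Planar Convex Bodies

Let $K$ be a convex body in the $(s,t)$-plane, symmetric about the origin and meeting the $t$-axis in $[-q,q]$. Put $K^+=K\cap\{s\ge0\}$ and $t^\pm=\max(\pm t,0)$. For a region in the half-plane $s\ge0$, define

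$$a=\int s^2,\qquad b_\pm=\int s\,t^\pm,\qquad c_\pm=\int(t^\pm)^2,\qquad b=b_+-b_-,\qquad c=c_++c_-,$$

and

$$J=\frac{4(b_+c_-+b_-c_+)}{aq^4}=\frac{4(bc_-+cb_-)}{aq^4}=\frac2{aq^4}\int(cs-bt)|t|.\tag{B.1}$$

Rescaling either axis leaves $J$ unchanged.

*Lemma 2:* For the region $K^+$ we have $J\le1$, with equality only if $K$ is a rectangle with sides parallel to the axes. If $a=c=1/2$ and $b=\rho/2$, then

$$q^4(1-J)\ge\tfrac1{18}\,\rho^2(1-\rho^2)^{3/2}.$$

*Proof:* We compare $K^+$ with a trapezoid by a sign-change argument of the kind used by Karlin and Novikoff [9]. We then compute $J$ for trapezoids.

*Step 1: The comparison.* Parallel support lines at $(0,\pm q)$ place $K$ in a strip $|w|\le1$, where $w=(t-m_0s)/q$. Reflecting $t$ if necessary, assume $m_0\ge0$. For $-1\le\epsilon\le1$, let

$$T=\{|w|\le1,\ 0\le s\le\ell(1+\epsilon w)\},$$

with $\ell=\ell(\epsilon)$ chosen so that $a(T)=a(K^+)$.

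For either region, let $R(z)$ be the largest $s$ such that $(s,zs)$ belongs to it. Then

$$\int s^2g(t/s)\,ds\,dt=\frac14\int g(z)R(z)^4\,dz.$$

Put $\delta=R_K^4-R_T^4$, so that $\int\delta=0$.

The edge $s=\ell(1+\epsilon w)$ of $T$ meets $K$ in a segment, possibly empty. The slopes of the rays through this segment form an interval $Z$, and $\delta\ge0$ on $Z$. Any other ray leaves $T$ either outside $K$ or on the boundary of the strip. So $\delta\le0$ off $Z$.

For $\epsilon=1$ the edge ends at $(0,-q)\in K$. Then $Z$ is empty or unbounded below, which gives $\int z\delta\le0$. Similarly, $\int z\delta\ge0$ for $\epsilon=-1$. By continuity we can fix $\epsilon$ with $\int z\delta=0$, that is, with $b(T)=b(K^+)$.

If $Z$ is not a bounded interval of positive length, the two vanishing moments force $\delta=0$. Otherwise, let $g$ be convex with at most quadratic growth, and let $g_0$ be the affine function that agrees with it at the ends of $Z$. Then $(g-g_0)\delta\le0$, so $\int g\delta\le0$.

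Taking $g=z^\pm$ and $g=(z^\pm)^2$ shows that each of $b_\pm,c_\pm$ is at least as large for $T$ as for $K^+$. Hence

$$J(K^+)\le J(T),\qquad c(K^+)\le c(T).\tag{B.2}$$

All four moments are positive, so equality in the first inequality forces equality in the second. Strict convexity of $z^2$ then gives $\delta=0$, and so $K^+=T$.

*Step 2: The trapezoid.* Rescale so that $\ell=q=1$. Then $t=w+ms$ with $m\ge0$. Put $n=1+\epsilon^2$ and $\nu=mn+\epsilon$. Integration over $T$ gives

$$a=\tfrac23n,\qquad b=\tfrac23\nu,\qquad c=\tfrac23(1+2m\epsilon+m^2n),\qquad ac-b^2=\tfrac49.\tag{B.3}$$

We claim that

$$n\,(1-J(T))\ge\tfrac2{27}\min(\nu^2,1),\tag{B.4}$$

and that $J(T)=1$ only if $\epsilon=m=0$.

Suppose first that $m(1-\epsilon)>1$. The part of $T$ with $t\le0$ is the triangle with vertices $(0,0)$, $(0,-1)$ and $(1/m,0)$. With $y=1/m$, we have $c_-=y/12$ and $b_-=y^2/24$. By (B.1),

$$J=\frac12+\frac{y^2+4\epsilon y}{6n}.$$

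The numerator is convex in $y\in[0,1-\epsilon]$, with end values $0$ and $(1-\epsilon)(1+3\epsilon)\le4/3$. So $J\le13/18$, and the claim holds.

Suppose next that $m(1-\epsilon)\le1$. Put

$$\kappa=\frac m{1+\epsilon m}\in[0,1],\qquad d=1-\epsilon\kappa>0,\qquad X=s-\epsilon w,\qquad Y=w.$$

This change of variables preserves area, and $T=\{|Y|\le1,\ -\epsilon Y\le X\le1\}$. Also

$$t=\frac{Y+\kappa X}d,\qquad\nu=\frac{\kappa+\epsilon}d,\qquad c=\frac{2(1+\kappa^2)}{3d^2},\qquad cs-bt=\frac{2(X-\kappa Y)}{3d}.$$

By (B.1), $J=2I/(nd^2)$, where $I=\int_T(X-\kappa Y)|Y+\kappa X|$.

For $0\le X\le1$,

$$\int_{-1}^1|Y+\kappa X|\,dY=1+\kappa^2X^2,\qquad\int_{-1}^1Y|Y+\kappa X|\,dY=\kappa X-\tfrac13\kappa^3X^3.$$

So the rectangle $0\le X\le1$, $|Y|\le1$ contributes $\frac12-\frac14\kappa^2+\frac1{12}\kappa^4$ to $I$. After the substitution $X=-zY$, the signed region between $X=-\epsilon Y$ and $X=0$ contributes $-\frac12\int_0^\epsilon(z+\kappa)(1-z\kappa)\,dz$. Adding these,

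$$\begin{aligned}12I&=6-3\kappa^2+\kappa^4-3\epsilon^2-6\epsilon\kappa+2\epsilon^3\kappa+3\epsilon^2\kappa^2\\&=6d^2-(\kappa-\epsilon)^2(3-\kappa^2-2\epsilon\kappa).\end{aligned}$$

With $\zeta=(\kappa-\epsilon)/d$, this says

$$n(1-J)=\epsilon^2+\tfrac16\,\zeta^2\,(3-\kappa^2-2\epsilon\kappa).\tag{B.5}$$

Both terms are nonnegative, and both vanish only if $\epsilon=\kappa=0$.

If $|\epsilon|\ge1/3$, then (B.5) is at least $1/9$. If $|\epsilon|<1/3$, then it is at least $\epsilon^2+\frac29\zeta^2$. In that case $d\ge2/3$ and $\nu=\zeta+2\epsilon/d$, so

$$\nu^2\le(|\zeta|+3|\epsilon|)^2\le\tfrac{27}2\big(\epsilon^2+\tfrac29\zeta^2\big).$$

This proves the claim. Together with (B.2), it proves $J(K^+)\le1$ and the equality statement.

*Step 3: The quantitative bound.* Return to the original scale, where $a(T)=1/2$, $b(T)=\rho/2$ and $c(T)\ge1/2$. Put $\omega=\frac43\ell^2q^2$. Rescaling (B.3) gives

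$$\ell^3q=\frac3{4n},\qquad\rho=\omega\nu,\qquad\omega^2=4\big(a(T)c(T)-b(T)^2\big)\ge1-\rho^2.$$

The first relation implies $q^4=\frac34n^2\omega^3$. By (B.2) and (B.4),

$$q^4\big(1-J(K^+)\big)\ge\tfrac1{18}\min(\omega\rho^2,\omega^3)\ge\tfrac1{18}\,\rho^2(1-\rho^2)^{3/2}.\qquad\square$$
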